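\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WAP}{\mathrm{WAP}}

\begin{document}

\centerline{\large The Cost of Similarity in Weak GMM}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{Abstract}

{\small
This paper determines how much power can be lost by restricting attention to similar tests of a hypothesis on the full parameter vector, in the limit experiment for weakly identified GMM. For every test of level $\alpha$ there is a similar test whose power is nowhere lower by more than an explicit constant $\Delta(\alpha)$, whatever the covariance function and the number of moments. At the 5\% level this constant is just under $0.08$. It also bounds the shortfall in weighted average power of the optimal similar test of Andrews and Mikusheva (2022), relative to any test that controls size on average over the nuisance weights. The constant cannot be improved: it is approached in linear instrumental variables models with specially chosen weights, as the number of instruments grows.
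}


\section{Introduction}

When identification is weak, the null distribution of most GMM test statistics depends on nuisance parameters that cannot be consistently estimated. The standard remedy is to condition on a statistic that is sufficient for these parameters under the null. This approach was introduced by Moreira (2003) for linear instrumental variables (IV), and extended to nonlinear GMM by Kleibergen (2005) and Andrews and Mikusheva (2016). The resulting tests are similar, meaning that they reject with probability exactly $\alpha$ everywhere on the null. Validity requires only that they reject with probability at most $\alpha$.

Andrews and Mikusheva (2022) derive the limit experiment for weakly identified GMM and pose the problem of maximizing weighted average power over valid tests. Because the size constraint is indexed by an unknown function, they replace it with similarity and solve that smaller problem. Much of the optimality theory for weak IV takes the same step. To our knowledge no general bound on its cost is available, and there is reason for concern, since in moment inequality models similarity on the boundary of the null leads to very poor power (D. Andrews, 2012).

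This paper finds the exact worst-case cost for hypotheses on the full parameter vector. Let $\Phi$ be the standard normal distribution function, let $z_a=\Phi^{-1}(1-a)$, and define
\begin{equation}\label{eq: Delta}
\Delta(\alpha)=\sup_{\alpha\le a\le 1,\ t\ge0}\ \frac{\alpha}{a}\left[\Phi(t-z_a)-\Phi(t-z_\alpha)\right].
\end{equation}
We show that every valid test in the limit experiment is matched to within $\Delta(\alpha)$, at all alternatives simultaneously, by a single similar test. Numerically $\Delta(0.05)\approx0.0797$, and $\Delta(\alpha)\to0$ as $\alpha\to0$. The bound does not depend on the covariance function, the number of moments, or the dimension of the nuisance parameter. Its proof uses Ehrhard's inequality to limit how fast the conditional power of a test can rise with its conditional size.

We then show that no smaller constant works. There are linear IV models, with many instruments, in which one valid test beats every similar test in weighted average power by an amount arbitrarily close to $\Delta(\alpha)$. This happens under homoskedasticity with two endogenous regressors, and under heteroskedasticity with one. The same arguments give the exact worst case for the relative loss of power, and for the loss when some valid test has power near one.

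Taken together, these results say that similarity has a real cost but a limited one. In particular, the test of Andrews and Mikusheva (2022) solves the problem they first posed to within eight percentage points at the 5\% level, provided size is controlled on a set of nuisance parameters that carries the weights. The worst case turns out to be the one in the example of Cox (1958), where a coin flip selects one of two measuring devices. Conditioning on an infinite-dimensional Gaussian statistic can cost as much as conditioning on that coin, and never costs more.

Section \ref{sec: setting} describes the testing problem. Section \ref{sec: upper} proves the upper bound and discusses related work, and Section \ref{sec: sharp} shows that the bound is sharp. Section \ref{sec: implications} treats sequences of finite-sample tests and unbiased tests, and Section \ref{sec: numbers} reports numerical values. Proofs are collected in Appendix A.

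\section{Testing in the Limit Experiment}\label{sec: setting}

\subsection{The Conditioning Statistic}

Consider an i.i.d. sample $X_1,\dots,X_n$ and a moment function $\phi(X,\theta)\in\R^k$ with mean zero at the true value $\theta^*$. Andrews and Mikusheva (2022) model weak identification by letting the distribution of the data, $P_{n,f}$, approach a distribution $P_0$ at rate $1/\sqrt n$ in the direction of a score $f$. Under $P_0$ the moment condition holds on a compact set $\Theta_0$. In their limit experiment we observe a Gaussian process with continuous paths on $\Theta_0$,
\[
g(\cdot)\sim\mathcal{GP}(m,\Sigma),\qquad m(\theta^*)=0.
\]
The covariance function $\Sigma$ is known. The mean function $m(\cdot)=\E_{P_0}[f(X)\phi(X,\cdot)]$ is an unknown element of the reproducing kernel Hilbert space $\mathcal H$ of $\Sigma$.

We test $H_0:\theta^*=\theta_0$ at level $\alpha\in(0,1)$, and assume that $\Sigma(\theta_0,\theta_0)$ is nonsingular. As in Andrews and Mikusheva (2016), observing $g$ is equivalent to observing
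\[
\xi=\Sigma(\theta_0,\theta_0)^{-1/2}g(\theta_0),\qquad
h(\cdot)=g(\cdot)-\Sigma(\cdot,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}g(\theta_0).
\]
Here $\xi\sim N(\nu,I_k)$, while $h$ is a Gaussian process independent of $\xi$, with known covariance and unknown mean $\mu\in\mathcal H_\mu=\{m\in\mathcal H:m(\theta_0)=0\}$. We write $\E_{\nu,\mu}$ for expectations. The null imposes $\nu=0$ and leaves $\mu\in\mathcal H_\mu$ free. Under the alternative, the condition $m(\theta^*)=0$ links $\nu$ to $\mu$, so $h$ carries information about the direction in which to look for a violation.

\paragraph{Example: Linear IV} Let $\phi(X,\theta)=Z(Y-W'\theta)$, with $k$ instruments $Z$ and $p$ endogenous regressors $W$, and let $\Theta_0$ be a closed ball around $\theta_0=0$. Then $g(\theta)=g(0)-\widehat\Pi\theta$, where $g(0)$ and the $k\times p$ matrix $\widehat\Pi$ are jointly normal with means $\Pi\theta^*$ and $\Pi$, and the first stage $\Pi$ is unrestricted. If $g(0)$ has variance $I_k$ and is uncorrelated with $\widehat\Pi$, then $\xi=g(0)$, $\nu=\Pi\theta^*$, and $h$ is equivalent to $\widehat\Pi$. With homoskedastic errors and orthonormal instruments, the joint variance is the Kronecker product of a $(p+1)\times(p+1)$ matrix with $I_k$. $\Box$

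\subsection{Valid and Similar Tests}

A test is a measurable function $\varphi(\xi,h)\in[0,1]$ giving the probability of rejection. It is \emph{valid} if $\E_{0,\mu}[\varphi]\le\alpha$ for all $\mu\in\mathcal H_\mu$, and \emph{similar} if equality holds for all such $\mu$. For $\gamma$ the standard normal distribution on $\R^k$, the conditional size of $\varphi$ is
\[
a_\varphi(h)=\int\varphi(x,h)\,d\gamma(x).
\]
We call $\varphi$ a \emph{conditional test} if $a_\varphi\equiv\alpha$. Conditional tests are similar.

Let $\pi$ be a probability distribution on pairs $(\nu,\mu)$, with $\mu$ a continuous function. Any weights on the alternative induce such a distribution. Weighted average power is $\WAP_\pi(\varphi)=\int\E_{\nu,\mu}[\varphi]\,d\pi$. We call $\varphi$ \emph{$\pi$-valid} if
\[
\int\E_{0,\mu}[\varphi]\,d\pi(\nu,\mu)\le\alpha .
\]
This asks only that size be controlled on average. If $\pi$ puts $\mu$ in $\mathcal H_\mu$, then every valid test is $\pi$-valid.\footnote{In infinite-dimensional models the Gaussian weights recommended by Andrews and Mikusheva (2022) put $\mu$ outside $\mathcal H_\mu$ with probability one. Theorem \ref{thm: upper}(a) covers these weights. A competing test is then $\pi$-valid if it controls size on some set of mean functions with $\pi$-probability one, for instance all continuous functions that vanish at $\theta_0$.}

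Let $G_h$ be the posterior distribution of $\nu$ given $h$ when $(\nu,\mu)\sim\pi$. Given $h$, the vector $\xi$ then has density
\[
L_h(x)=\int\exp\left(\nu'x-\tfrac12\|\nu\|^2\right)dG_h(\nu)
\]
with respect to $\gamma$. By the Neyman--Pearson lemma the best conditional test is
\[
\varphi_\pi(\xi,h)=\mathbb I\{L_h(\xi)>c_\alpha(h)\},
\]
where $c_\alpha(h)$ is the $1-\alpha$ quantile of $L_h$ under $\gamma$.\footnote{If $G_h$ is a point mass at zero then $L_h\equiv1$, and we set $\varphi_\pi=\alpha$. Otherwise $L_h$ has a continuous distribution under $\gamma$, as the proof of Lemma \ref{lem: comparison} shows.} When $\theta^*$ and $\mu$ are independent under the weights, $\varphi_\pi$ is the test in Theorem 4 of Andrews and Mikusheva (2022).

\section{An Upper Bound on the Cost of Similarity}\label{sec: upper}

Replacing $\varphi(\cdot,h)$ by the Neyman--Pearson test with the same conditional size leaves every null rejection probability unchanged and cannot lower weighted average power. Dropping similarity therefore does not change the optimal statistic. It only allows the conditional size to vary with $h$. This section bounds the gain from that freedom.

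\subsection{A Benchmark}

Consider first a version of the example of Cox (1958). We observe a coin that lands heads with probability $\alpha/a$, where $a\ge\alpha$. After heads we see a scalar that is $N(0,1)$ under the null and $N(t,1)$ under the alternative. After tails we see a measurement that is either perfect or useless. A conditional test uses size $\alpha$ on both sides of the coin. An unconditional test may use size $a$ after heads and size zero after tails.

For $s>0$, take $s$ times the power of the unconditional test and subtract the power of the conditional test. After tails this difference is $s-1$ if the measurement is perfect, and $-\alpha$ if it is useless. Its largest overall value is thus
\begin{equation}\label{eq: delta}
\delta_\alpha(s)=\sup_{\alpha\le a\le1,\ t\ge0}\left\{\frac\alpha a\left[s\Phi(t-z_a)-\Phi(t-z_\alpha)\right]+\left(1-\frac\alpha a\right)\max\{s-1,-\alpha\}\right\},
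\end{equation}
where $z_1=-\infty$. The case $s=1$ gives the absolute loss, $\delta_\alpha(1)=\Delta(\alpha)$. Smaller values of $s$ describe the loss at low power, and larger values describe the loss at high power.

\subsection{Power Curves of Normal Mixtures}

In the limit experiment the conditional alternative is an arbitrary mixture of normal distributions on $\R^k$, rather than a scalar shift. The next lemma shows that mixtures never lose power faster than a scalar shift when size is reduced.

\begin{lemma}\label{lem: comparison}
Let $G$ be a probability distribution on $\R^k$, and let $R(a)$ be the maximal power of a size $a$ test of $N(0,I_k)$ against $\int N(\nu,I_k)\,dG(\nu)$. For $0<\alpha\le a<1$ there is a unique $t\in[0,\infty)$ with $R(a)=\Phi(t-z_a)$, and this $t$ satisfies
\[
R(\alpha)\ge\Phi(t-z_\alpha).
\]
\end{lemma}

The log likelihood ratio of a normal mixture is convex. By the inequality of Ehrhard (1983), a convex function of a Gaussian vector is distributed as an increasing convex function of a single normal variable. This reduces Lemma \ref{lem: comparison} to a comparison between a convex function and a linear one.\footnote{This consequence of Ehrhard's inequality is standard; see for example Valettas (2019). The comparison that follows it is in effect the one-dimensional case of the contraction theorem of Caffarelli (2000). We prove it directly.} The lemma matters for the size of our bound: concavity of $R$ alone gives the constant $1/4$, which does not shrink with $\alpha$.

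\subsection{The Bound}

\begin{theorem}\label{thm: upper}
In the limit experiment of Section \ref{sec: setting}, the following hold for every $\alpha\in(0,1)$ and $s>0$.
\begin{itemize}
\item[(a)] For any weights $\pi$ and any $\pi$-valid test $\varphi$,
\[
\WAP_\pi(\varphi_\pi)\ge s\,\WAP_\pi(\varphi)-\delta_\alpha(s).
\]
\item[(b)] For any valid test $\varphi$ there is a conditional test $\varphi^*$ such that
\[
\E_{\nu,\mu}[\varphi^*]\ge s\,\E_{\nu,\mu}[\varphi]-\delta_\alpha(s)\quad\text{for all }(\nu,\mu)\in\R^k\times\mathcal H_\mu .
\]
\end{itemize}
\end{theorem}

With $s=1$, part (b) says that conditional tests form a complete class up to an error $\Delta(\alpha)$. It involves no weights, so restricting attention to conditional tests also changes maximin power and minimax regret by at most $\Delta(\alpha)$. Applied at each $\theta_0$, it shows that any confidence set can be replaced by one that inverts conditional tests, while raising the probability of covering each false value by at most $\Delta(\alpha)$.

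Part (a) allows competitors that are not valid. It covers, for instance, a researcher who is sure that $\mu$ is drawn from its marginal under $\pi$, and who compares $L_h(\xi)$ to a constant calibrated to that distribution. Protection against every other distribution for $\mu$ costs this researcher at most $\Delta(\alpha)$.

\paragraph{Optimal Tests under Weak Identification}
The closest earlier work is D. Andrews, Moreira, and Stock (2008). They characterize a power envelope for invariant nonsimilar tests in homoskedastic IV with one endogenous regressor, and find it numerically very close to the envelope for similar tests in D. Andrews, Moreira, and Stock (2006). Elliott, M\"uller, and Watson (2015) and Ketz, McCloskey, and Scherer (2025) compute power bounds for valid tests in a given model from approximate least favorable distributions. These bounds can be much tighter than ours in the model at hand, but they require a numerical search over the nuisance parameter.

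Other papers work within the class of similar tests. Moreira and Moreira (2019) maximize weighted average power in heteroskedastic IV, Montiel Olea (2020) studies admissibility, and Aradillas Fern\'andez (2026) studies minimax regret. Moreira, Ridder, and Sharifvaghefi (2026) show that particular similar tests can have very low power. This is consistent with Theorem \ref{thm: upper}, which concerns the class as a whole and gives no guarantee for an arbitrary member of it.

\section{Sharpness of the Bound}\label{sec: sharp}

Theorem \ref{thm: upper}(a) uses the size constraint only on average. A valid test must satisfy it at every $\mu$, so one might expect the bound to be loose. The unconditional test in Cox's example is valid because the coin has the same distribution at all parameter values. In linear IV the statistic $h$ is complete, so no nontrivial event has this property. This section shows that $h$ can nevertheless imitate the coin.

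\subsection{A Coin Inside a Gaussian Statistic}

We need two events whose probabilities are bounded above uniformly in $\mu$, with bounds that sum to nearly one. Under the weights, $h$ should reveal a label $y$ on one event and say nothing about it on the other. The label will later index the direction of $\nu$. Let $\mathbb Z_q$ denote the integers modulo $q$. Distances between distributions are in total variation, that is, the largest difference in the probability of an event.

\begin{lemma}\label{lem: coin}
Fix $w\in(0,1)$, an integer $q\ge2$, and $\eta>0$. There exist a dimension $d$, disjoint Borel sets $E_0,E_1\subset\R^d$, a measurable map $\hat y:E_1\to\mathbb Z_q$, and distributions $\pi_y$ on $\R^d$ for $y\in\mathbb Z_q$, with the following properties when $h\sim N(\mu,I_d)$.
\begin{itemize}
\item[(a)] For every $\mu\in\R^d$, $P_\mu\{h\in E_0\}\le w+\eta$ and $P_\mu\{h\in E_1\}\le1-w+\eta$.
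\item[(b)] If $\mu\sim\pi_y$, the distribution of $h$ is within $\eta$ of $wQ+(1-w)Q_y$. Here $Q$ and $Q_y$ are distributions with Lebesgue densities, $Q$ does not depend on $y$, $Q(E_0)=1$, and $Q_y(E_1\cap\{\hat y=y\})=1$.
\end{itemize}
\end{lemma}

The construction has two steps. First, we encode a label by the location of a block of coordinates with mean zero among many blocks with random means. The number of blocks is chosen so that the zero block stands out half of the time and is otherwise lost among the others. No choice of $\mu$ makes exactly one block stand out more than half of the time.

Some values of $\mu$ do make it stand out less often, so this step bounds the probability of only one of the two events. In the second step we split $y$ into additive shares, encode each share separately, and repeat this in many groups. The label is revealed if all shares in some group are. Any $\mu$ that makes this event noticeably less likely also lowers the total number of revealed shares by a detectable amount, and we exclude such outcomes from $E_0$.\footnote{Additive shares are the simplest form of secret sharing (cf. Shamir, 1979), and the event that some group is fully revealed is the tribes function of Ben-Or and Linial (1985).}

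\subsection{Worst Cases in Linear IV}

Consider two classes of linear IV limit experiments, each with an unrestricted number of instruments:
\begin{itemize}
\item[(i)] homoskedastic models with two endogenous regressors;
\item[(ii)] models with one endogenous regressor and a diagonal variance matrix.
\end{itemize}
Each class can reproduce Cox's example.

\begin{theorem}\label{thm: embedding}
Fix $\varepsilon>0$, $0\le t_0<t_1<\infty$, and $w,a_0,a_1\in(0,1)$ with $wa_0+(1-w)a_1<\alpha$. In each of the classes (i) and (ii) there exist a model, weights $\pi$ on the alternative, and a valid test $\varphi$ such that
\[
\WAP_\pi(\varphi)\ge w\Phi(t_0-z_{a_0})+(1-w)\Phi(t_1-z_{a_1})-\varepsilon,
\]
while every similar test $\tilde\varphi$ satisfies
\[
\WAP_\pi(\tilde\varphi)\le w\Phi(t_0-z_{\alpha})+(1-w)\Phi(t_1-z_{\alpha})+\varepsilon .
\]
\end{theorem}

Theorems \ref{thm: upper} and \ref{thm: embedding} together give the exact cost of similarity. For a model and weights $\pi$ on its alternative, let $V$ and $S$ be the suprema of $\WAP_\pi$ over valid tests and over similar tests, respectively.

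\begin{theorem}\label{thm: exact}
For every $\alpha\in(0,1)$ and $s>0$,
\[
\sup\,(sV-S)=\delta_\alpha(s),\qquad\text{and in particular}\qquad\sup\,(V-S)=\Delta(\alpha).
\]
The supremum is over all limit experiments of Section \ref{sec: setting} and all weights on the alternative. It is unchanged if the models are restricted to class (i) or to class (ii).
\end{theorem}

Since a pointwise bound implies a bound on averages, the constant cannot be lowered in either part of Theorem \ref{thm: upper}. The next corollary records three further consequences.

\begin{corollary}\label{cor: summaries}
Over the models and weights of Theorem \ref{thm: exact}:
\begin{itemize}
\item[(a)] $\inf S/V=\rho(\alpha)$, where $\rho(\alpha)=\max\{s>0:\delta_\alpha(s)\le0\}$.
\item[(b)] Along any sequence with $V\to1$ we have $\liminf S\ge1-\alpha(1-\alpha)$, with equality for some such sequence.
\item[(c)] As $\alpha\to0$, $z_\alpha\Delta(\alpha)\to1/(e\sqrt{2\pi})$.
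\end{itemize}
\end{corollary}

Part (b) shows that similarity can prevent consistency along a sequence of models. A valid test may have weighted average power tending to one while every similar test stays bounded away from one.

Our worst cases use a very large number of instruments, and weights designed for the purpose. We do not determine the exact cost for a fixed number of moments, for homoskedastic IV with one endogenous regressor, or for the proportional weights of Andrews and Mikusheva (2022). Theorem \ref{thm: upper} applies in all of these cases, but the true cost there may be much smaller.

\section{Further Implications}\label{sec: implications}

\subsection{Sequences of Tests}

The upper bound carries over to any sequence of tests based on the original sample, including tests that use more than the sample moments. Andrews and Mikusheva (2022) decompose each score as $f=f^*+f^\perp$, where $f^*$ determines the mean function $m$ and $f^\perp$ is orthogonal to the moment functions.

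\begin{corollary}\label{cor: sequences}
In their finite-sample model, let $\varphi_n(X_1,\dots,X_n)\in\{0,1\}$ be tests whose rejection probabilities under $P_{n,f}$ converge for every score $f$. Suppose the limit is at most $\alpha$ whenever $m(\theta_0)=0$. Then for each $f^\perp$ there is a conditional test $\varphi^*$ in the limit experiment such that
\[
\lim_{n\to\infty}\E_{P_{n,f}}[\varphi_n]\le\E_{\nu,\mu}[\varphi^*]+\Delta(\alpha)
\]
at every alternative with this $f^\perp$, where $(\nu,\mu)$ is determined by $f^*$.
\end{corollary}

\subsection{Unbiased Tests}

Similar tests can have power below $\alpha$ at some alternatives, which has led researchers to impose unbiasedness conditions as well (Moreira and Moreira, 2019). Our argument also bounds the combined cost of the two restrictions. Let $\varphi_\pi^U$ be the conditional test that rejects for large values of $\max\{L_h(\xi),L_h(-\xi)\}$, again set to $\alpha$ when $L_h\equiv1$.

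\begin{corollary}\label{cor: unbiased}
The test $\varphi^U_\pi$ is similar and satisfies $\E_{\nu,\mu}[\varphi^U_\pi]\ge\alpha$ for all $(\nu,\mu)$. For every $\pi$-valid test $\varphi$,
\[
\WAP_\pi(\varphi^U_\pi)\ge\WAP_\pi(\varphi)-2\Delta(\alpha/2).
\]
\end{corollary}

We do not claim that this constant is sharp, but there is little room to improve it. At the 5\% level it is about $0.137$. For a scalar normal mean with no nuisance parameter, the two-sided test already falls short of the one-sided test by as much as $0.125$.

\section{Numerical Illustration}\label{sec: numbers}

Table \ref{tab: values} evaluates the worst cases at conventional levels. The entries are rounded numerical values of the formulas above, and no proof relies on them.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Level $\alpha$ & 0.10 & 0.05 & 0.01\\
\hline
Largest absolute loss, $\Delta(\alpha)$ & 0.099 & 0.080 & 0.059\\
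Smallest ratio $S/V$, $\rho(\alpha)$ & 0.84 & 0.72 & 0.47\\
Smallest limit of $S$ as $V\to1$ & 0.910 & 0.953 & 0.990\\
\hline
\end{tabular}
\caption{Worst-case cost of similarity over all models and weights.\label{tab: values}}
\end{table}

At the 5\% level the supremum in (\ref{eq: Delta}) is reached near $a=0.155$ and $t=1.33$. The valid test then roughly triples its conditional size on an event with probability near one third. Elsewhere it spends almost nothing, because the alternative is obvious there. Its weighted average power is about $0.88$, against $0.80$ for the best similar test. The worst relative loss occurs at much lower power, where the corresponding figures are about $0.122$ and $0.088$.

\section{References}

\noindent Anderson, T.W. (1955), ``The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities,'' \emph{Proceedings of the American Mathematical Society}, 6(2), 170--176

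\noindent Andrews, D.W.K. (2012), ``Similar-on-the-Boundary Tests for Moment Inequalities Exist, But Have Poor Power,'' Cowles Foundation Discussion Paper 1815R

\noindent Andrews, D.W.K., M. Moreira, and J. Stock (2006), ``Optimal Two-Sided Invariant Similar Tests for Instrumental Variables Regression,'' \emph{Econometrica}, 74(3), 715--752

\noindent Andrews, D.W.K., M. Moreira, and J. Stock (2008), ``Efficient Two-Sided Nonsimilar Invariant Tests in IV Regression with Weak Instruments,'' \emph{Journal of Econometrics}, 146(2), 241--254

\noindent Andrews, I. and A. Mikusheva (2016), ``Conditional Inference with a Functional Nuisance Parameter,'' \emph{Econometrica}, 84(4), 1571--1612

\noindent Andrews, I. and A. Mikusheva (2022), ``Optimal Decision Rules for Weak GMM,'' \emph{Econometrica}, 90(2), 715--748. Theorem numbers refer to arXiv:2007.04050

\noindent Aradillas Fern\'andez, A. (2026), ``Approximate Minimax Regret for Conditionally Similar Tests,'' arXiv:2611.06557

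\noindent Ben-Or, M. and N. Linial (1985), ``Collective Coin Flipping, Robust Voting Schemes and Minima of Banzhaf Values,'' \emph{26th Annual Symposium on Foundations of Computer Science}, 408--416

\noindent Caffarelli, L. (2000), ``Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities,'' \emph{Communications in Mathematical Physics}, 214, 547--563

\noindent Cox, D.R. (1958), ``Some Problems Connected with Statistical Inference,'' \emph{Annals of Mathematical Statistics}, 29(2), 357--372

\noindent Ehrhard, A. (1983), ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Mathematica Scandinavica}, 53, 281--301

\noindent Elliott, G., U.K. M\"uller, and M. Watson (2015), ``Nearly Optimal Tests When a Nuisance Parameter Is Present Under the Null Hypothesis,'' \emph{Econometrica}, 83(2), 771--811

\noindent Ketz, P., A. McCloskey, and J. Scherer (2025), ``Numerical Analysis of Test Optimality,'' arXiv:2512.19843

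\noindent Kleibergen, F. (2005), ``Testing Parameters in GMM Without Assuming That They Are Identified,'' \emph{Econometrica}, 73(4), 1103--1123

\noindent Montiel Olea, J.L. (2020), ``Admissible, Similar Tests: A Characterization,'' \emph{Econometric Theory}, 36(2), 347--366

\noindent Moreira, H. and M. Moreira (2019), ``Optimal Two-Sided Tests for Instrumental Variables Regression with Heteroskedastic and Autocorrelated Errors,'' \emph{Journal of Econometrics}, 213(2), 398--433

\noindent Moreira, M. (2003), ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71(4), 1027--1048

\noindent Moreira, M., G. Ridder, and M. Sharifvaghefi (2026), ``Power Bounds and Efficiency Loss for Asymptotically Optimal Tests in IV Regression,'' arXiv:2603.21004

\noindent Shamir, A. (1979), ``How to Share a Secret,'' \emph{Communications of the ACM}, 22(11), 612--613

\noindent Valettas, P. (2019), ``On the Tightness of Gaussian Concentration for Convex Functions,'' \emph{Journal d'Analyse Math\'ematique}, 139, 341--367

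\subsection*{Appendix A: Proofs}

We use two facts about the standard normal distribution $\gamma$. Ehrhard's inequality (Ehrhard, 1983) states that for convex sets $A,B\subseteq\R^k$ of positive measure and $\lambda\in(0,1)$,
\[
\Phi^{-1}\left(\gamma(\lambda A+(1-\lambda)B)\right)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\]
Anderson's inequality (Anderson, 1955) states that if $A$ is convex and symmetric about zero, then $\gamma(A+x)\le\gamma(A)$ for all $x$.

\paragraph{Proof of Lemma \ref{lem: comparison}}
The likelihood ratio $L(x)=\int\exp(\nu'x-\|\nu\|^2/2)\,dG(\nu)$ satisfies $0<L(x)\le\exp(\|x\|^2/2)$. The constant test gives $R(a)\ge a$, and $L>0$ gives $R(a)<1$. Hence $t$ exists, is unique, and is nonnegative. If $L$ is constant then $R$ is the identity and the claim holds with $t=0$. The claim is also immediate if $a=\alpha$. We exclude both cases from now on.

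The function $L$ is an everywhere finite Laplace transform. It is therefore real analytic, and $\log L$ is convex by H\"older's inequality. Let $F(u)=\gamma\{\log L\le u\}$ and $u_0=\inf\log L\ge-\infty$. Level sets of a nonconstant analytic function have measure zero, so $F$ is continuous. A nonconstant convex function on $\R^k$ is continuous and unbounded above, so $F$ is strictly increasing on $(u_0,\infty)$. Thus $\Phi^{-1}\circ F$ is an increasing bijection from $(u_0,\infty)$ onto $\R$.

The sets $A_u=\{\log L\le u\}$ are convex and satisfy $\lambda A_u+(1-\lambda)A_{u'}\subseteq A_{\lambda u+(1-\lambda)u'}$. By Ehrhard's inequality $\Phi^{-1}\circ F$ is concave, so its inverse $\psi$ is convex and strictly increasing. Under $\gamma$ the variable $\zeta=\Phi^{-1}(F(\log L))$ is standard normal, and $\log L=\psi(\zeta)$ almost surely. The Neyman--Pearson lemma gives $R(b)=\int_{z_b}^\infty e^{\psi(z)}\,d\Phi(z)$ for $b\in(0,1)$. Define the signed measure
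\[
\tau(dz)=\left(e^{\psi(z)}-e^{tz-t^2/2}\right)d\Phi(z),
\]
so that $\tau((z_b,\infty))=R(b)-\Phi(t-z_b)$. We have $\tau(\R)=0$ and, by the choice of $t$, $\tau((z_a,\infty))=0$.

Suppose that $\tau((z_\alpha,\infty))<0$. Then $\tau((z_a,z_\alpha))>0$, while $\tau((-\infty,z_a))=0$. The density of $\tau$ has the same sign as the convex function $\psi(z)-tz+t^2/2$. This function is therefore nonpositive at some point below $z_a$, positive at some point between $z_a$ and $z_\alpha$, and negative at some point above $z_\alpha$. That contradicts convexity, so $R(\alpha)\ge\Phi(t-z_\alpha)$. $\Box$

\paragraph{Proof of Theorem \ref{thm: upper}}
Let $\kappa_0=\max\{s-1,-\alpha\}$ and $\kappa_1=(\delta_\alpha(s)-\kappa_0)/\alpha$. Taking $a=\alpha$ in (\ref{eq: delta}), with $t=0$ or $t\to\infty$, shows that
\begin{equation}\label{eq: endpoint}
\delta_\alpha(s)\ge\max\{s-1,\ s\alpha-\alpha\}\ge\kappa_0,
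\end{equation}
so $\kappa_1\ge0$. We first show that every power curve $R$ of Lemma \ref{lem: comparison} satisfies
\begin{equation}\label{eq: key}
sR(a)-R(\alpha)\le\kappa_0+\kappa_1a\quad\text{for all }a\in[0,1].
\end{equation}

Suppose $a\ge\alpha$. Then $sR(a)-R(\alpha)\le s\Phi(t-z_a)-\Phi(t-z_\alpha)$ for some $t\ge0$. This follows from Lemma \ref{lem: comparison} if $a<1$, and holds with $t=0$ if $a=1$. By (\ref{eq: delta}) the right side is at most $\kappa_0+(a/\alpha)(\delta_\alpha(s)-\kappa_0)$, which gives (\ref{eq: key}).

Suppose $a<\alpha$. Since $a\le R(a)\le1$, we can write $R(a)=u+(1-u)a$ with $u\in[0,1]$. The curve $R$ is concave, because tests can be mixed, and $R(1)=1$. Hence $R(\alpha)\ge u+(1-u)\alpha$, and
\[
sR(a)-R(\alpha)\le u(s-1)+(1-u)(sa-\alpha)\le\max\{s-1,\ sa-\alpha\}.
\]
The last expression is convex in $a$. It equals $\kappa_0$ at $a=0$, and by (\ref{eq: endpoint}) it is at most $\delta_\alpha(s)=\kappa_0+\kappa_1\alpha$ at $a=\alpha$. This completes the proof of (\ref{eq: key}).

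To prove (a), let $M$ be the distribution of $h$ when $(\nu,\mu)\sim\pi$, and let $R_h$ be the power curve for $G=G_h$. The distribution of $h$ depends on $\mu$ alone, so $\pi$-validity means that $\int a_\varphi\,dM\le\alpha$. Let $b(h)=\int\varphi(x,h)L_h(x)\,d\gamma(x)$. Then $b(h)\le R_h(a_\varphi(h))$, while
\[
\WAP_\pi(\varphi)=\int b\,dM,\qquad\WAP_\pi(\varphi_\pi)=\int R_h(\alpha)\,dM(h).
\]
Integrating (\ref{eq: key}) and using $\kappa_1\ge0$ gives
\[
s\,\WAP_\pi(\varphi)-\WAP_\pi(\varphi_\pi)\le\kappa_0+\kappa_1\alpha=\delta_\alpha(s).
\]

To prove (b), let $\bar P$ be the distribution of $(\xi,h)$ when $m=0$. Each $(\nu,\mu)\in\R^k\times\mathcal H_\mu$ corresponds to a mean function in $\mathcal H$, so by the Cameron--Martin theorem its distribution has a density with respect to $\bar P$. The set
\[
\mathcal C=\left\{\tilde\varphi\in L^\infty(\bar P):0\le\tilde\varphi\le1,\ \E_{0,0}[\tilde\varphi\mid h]=\alpha\text{ almost surely}\right\}
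\]
is convex and weak-$*$ compact, and power at each $(\nu,\mu)$ is weak-$*$ continuous on it. By compactness it suffices to find an element of $\mathcal C$ that satisfies the required inequality at any given finite set of points $(\nu_i,\mu_i)$.

Let $\beta_i=s\E_{\nu_i,\mu_i}[\varphi]-\delta_\alpha(s)$. The vectors of powers of elements of $\mathcal C$ at these points form a compact convex set. If this set were disjoint from the closed orthant $\{x:x_i\ge\beta_i\text{ for all }i\}$, a hyperplane would strictly separate the two. Its coefficients must be nonnegative, so after normalization they define weights $\pi$ with $\WAP_\pi(\tilde\varphi)<s\WAP_\pi(\varphi)-\delta_\alpha(s)$ for all $\tilde\varphi\in\mathcal C$. Since $\varphi$ is $\pi$-valid and $\varphi_\pi\in\mathcal C$, this contradicts (a).

Finally, take a $[0,1]$-valued version of the resulting element of $\mathcal C$, and reset it to $\alpha$ on the null set of $h$ where its conditional size differs from $\alpha$. This gives a conditional test with the same power function. $\Box$

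\bigskip
The next lemma is the first step in the construction for Lemma \ref{lem: coin}. The symbol $*$ denotes an undecoded label.

\begin{lemma}\label{lem: cell}
Fix an integer $q\ge2$ and $\eta'>0$. There exist a dimension $d'$, a measurable map $D:\R^{d'}\to\mathbb Z_q\cup\{*\}$, and distributions $\pi'_y$ on $\R^{d'}$ for $y\in\mathbb Z_q$, with the following properties when $x\sim N(\mu,I_{d'})$.
\begin{itemize}
\item[(a)] $P_\mu\{D(x)\ne*\}\le1/2$ for every $\mu\in\R^{d'}$.
\item[(b)] If $\mu\sim\pi'_y$, the distribution of $x$ is within $\eta'$ of $\frac12Q'+\frac12Q'_y$. Here $Q'$ and $Q_y'$ are distributions with Lebesgue densities, $Q'$ does not depend on $y$, $Q'\{D=*\}=1$, and $Q'_y\{D=y\}=1$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem: cell}}
For an integer $N$, let $\ell(v)=2^{N/2}\exp(-\|v\|^2/4)$ be the density of $N(0,I_N)$ with respect to $N(0,2I_N)$. Let $\bar\chi_N$ be the median of the $\chi^2_N$ distribution, and define
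\[
\bar\ell=2^{N/2}\exp(-\bar\chi_N/4),\qquad B=\{v:\|v\|^2\le\bar\chi_N\}=\{\ell\ge\bar\ell\},\qquad J=\lceil\bar\ell\,\rceil .
\]
Since $\bar\chi_N/N\to1$ and $\frac12\log2>\frac14$, we have $\bar\ell\to\infty$. We take $N$ large enough that $\bar\ell\le J\le2\bar\ell$. For $v\sim N(0,I_N)$ let $U=\log(\ell(v)/\bar\ell)=(\bar\chi_N-\|v\|^2)/4$. By the central limit theorem $|U|\to\infty$ in probability, so $\epsilon_N=\E[e^{-|U|}]\to0$.

Let $x$ consist of $qJ$ blocks $x_{y,j}\in\R^N$, for $y\in\mathbb Z_q$ and $j=1,\dots,J$. Set $D(x)=y$ if exactly one block lies in $B$ and its first index is $y$. Set $D(x)=*$ if the number of blocks in $B$ differs from one. To draw from $\pi'_y$, choose $j$ uniformly, give block $(y,j)$ mean zero, and draw the means of all other blocks independently from $N(0,I_N)$.

For (a), fix $\mu$. The blocks fall in $B$ independently, with probabilities $p_i\le1/2$ by Anderson's inequality. The probability that exactly one does is at most the probability that an odd number do, which is $\frac12\left(1-\prod_i(1-2p_i)\right)\le\frac12$.

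For (b), let $Q^0$ be the distribution under which all blocks are independent $N(0,2I_N)$. Such a block falls in $B$ with probability
\[
\E\left[\mathbb I\{U\ge0\}/\ell(v)\right]=\E\left[\mathbb I\{U\ge0\}e^{-U}\right]/\bar\ell\le\epsilon_N/\bar\ell .
\]
Hence among any $qJ$ or fewer such blocks, some block falls in $B$ with probability at most $2q\epsilon_N$. In particular $Q^0\{D\ne*\}\le2q\epsilon_N$.

When $\mu\sim\pi_y'$, write the distribution of $x$ as $\frac12P_y^++\frac12P_y^-$, where $P_y^+$ and $P_y^-$ condition on the selected block falling inside and outside $B$, respectively. The other blocks remain independent $N(0,2I_N)$, so $P_y^+\{D\ne y\}\le2q\epsilon_N$. Moreover,
\[
\frac{dP_y^-}{dQ^0}(x)=\frac2J\sum_{j=1}^J\ell(x_{y,j})\,\mathbb I\{x_{y,j}\notin B\}.
\]
Under $Q^0$ this is an average of i.i.d. terms. It has mean one, and its variance is at most
\[
\frac4J\,\E\left[\ell(v)\,\mathbb I\{U<0\}\right]=\frac{4\bar\ell}{J}\,\E\left[e^U\mathbb I\{U<0\}\right]\le4\epsilon_N .
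\]
So $P_y^-$ is within $\sqrt{\epsilon_N}$ of $Q^0$. Let $Q'$ be $Q^0$ conditioned on $\{D=*\}$, and let $Q_y'$ be $P_y^+$ conditioned on $\{D=y\}$. Each conditioning moves the distribution by at most $2q\epsilon_N$, so (b) holds for $N$ large. $\Box$

\paragraph{Proof of Lemma \ref{lem: coin}}
For an integer $r\ge2$ let $K=\lceil2^r\log(1/w)\rceil$. As $r\to\infty$,
\begin{equation}\label{eq: limits}
(1-2^{-r})^K\to w,\qquad2^{-r}\left(K-4K^{2/3}\right)\to\log(1/w),\qquad rK^{-1/3}\to0 .
\end{equation}
Let $h$ consist of $K$ groups of $r$ cells, each cell a vector in $\R^{d'}$ as in Lemma \ref{lem: cell}. Call a cell \emph{open} if $D\ne*$ on it, and call a group \emph{complete} if all its cells are open. Let $E_1$ be the event that some group is complete, and let $\hat y$ be the sum modulo $q$ of the values of $D$ in the first complete group. Let $E_0$ be the event that no group is complete and at least $rK/2-K^{2/3}$ cells are open.

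To draw from $\pi_y$, draw $r$ shares in $\mathbb Z_q$ for each group, uniformly subject to summing to $y$, and independently across groups. Then draw the means of the cells independently, using $\pi'_{u}$ for a cell with share $u$.

For (a), fix $\mu$. The cells are open independently, with probabilities $(1-u_i)/2$, where $u_i\in[0,1]$ by Lemma \ref{lem: cell}(a). Hence $P_\mu\{h\in E_1\}\le1-(1-2^{-r})^K$.

To bound the probability of $E_0$, let $\bar u=\sum_iu_i$. The number of open cells has mean $(rK-\bar u)/2$ and variance at most $rK/4$. If $\bar u\ge4K^{2/3}$, Chebyshev's inequality gives $P_\mu\{h\in E_0\}\le rK^{-1/3}/4$. Suppose instead that $\bar u<4K^{2/3}$. A group with set of cells $I$ is complete with probability $2^{-r}\prod_{i\in I}(1-u_i)\ge2^{-r}\left(1-\sum_{i\in I}u_i\right)$. These probabilities sum to at least $2^{-r}(K-\bar u)$, so by independence across groups
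\[
P_\mu\{h\in E_0\}\le\exp\left\{-2^{-r}\left(K-4K^{2/3}\right)\right\}.
\]
None of these bounds depends on $\mu$ or $\eta'$. By (\ref{eq: limits}), (a) holds for all large $r$.

For (b), replace the distribution of each cell given its share $u$ by $\frac12Q'+\frac12Q'_u$. This moves the distribution of $h$ by at most $rK\eta'$. Under the new distribution the cells are open according to independent fair coins, which are independent of the shares. Open cells decode to their shares, and closed cells have distribution $Q'$ whatever their shares. The events $E_0$ and $E_1$ depend only on the coins. By (\ref{eq: limits}) and Chebyshev's inequality, their probabilities tend to $w$ and $1-w$ as $r\to\infty$.

On $E_1$ we have $\hat y=y$ almost surely. On $E_0$ each group has at most $r-1$ open cells, and any $r-1$ shares in a group are independent and uniform for every $y$. The distribution of $h$ given $E_0$ therefore does not depend on $y$. Let $Q$ and $Q_y$ be the conditional distributions given $E_0$ and $E_1$, respectively. Taking first $r$ large and then $\eta'$ small gives (b). $\Box$

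\paragraph{Proof of Theorem \ref{thm: embedding}}
We first consider independent vectors $\xi\sim N(\nu,I)$ and $h\sim N(\mu,I)$, with null $\nu=0$ and $\mu$ free, and construct weights $\pi^0$ that ignore the restriction $m(\theta^*)=0$. We then approximate $\pi^0$ by weights on the alternative of a linear IV model.

Fix $q$ and $\eta$, and apply Lemma \ref{lem: coin}. We allow $h$ to have further coordinates beyond the $d$ used there, to which $\pi_y$ assigns mean zero. The conclusions of the lemma are unaffected. Let $\xi$ have dimension at least $q+1$, and let $e_*$ and $e_y$, $y\in\mathbb Z_q$, be orthonormal vectors. Set
\[
\nu_y=t_0e_*+(t_1^2-t_0^2)^{1/2}e_y,
\]
so that $\|\nu_y\|=t_1$. Under $\pi^0$ we draw $y$ uniformly, set $\nu=\nu_y$, and draw $\mu\sim\pi_y$. Consider the test
\[
\varphi=\mathbb I\{h\in E_0\}\,\mathbb I\{e_*'\xi>z_{a_0}\}+\mathbb I\{h\in E_1\}\,\mathbb I\{\nu_{\hat y(h)}'\xi>t_1z_{a_1}\}.
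\]
By Lemma \ref{lem: coin}(a), $\E_{0,\mu}[\varphi]\le(w+\eta)a_0+(1-w+\eta)a_1$ for every $\mu$, so $\varphi$ is valid for $\eta$ small. By Lemma \ref{lem: coin}(b),
\[
\WAP_{\pi^0}(\varphi)\ge w\Phi(t_0-z_{a_0})+(1-w)\Phi(t_1-z_{a_1})-\eta .
\]

Now let $\tilde\varphi$ be similar. The normal location family is complete, so $a_{\tilde\varphi}(h)=\alpha$ for Lebesgue-almost every $h$, and hence almost surely under $Q$ and $Q_y$. Let $b_y(h)$ be the mean of $\tilde\varphi(\xi,h)$ over $\xi\sim N(\nu_y,I)$. Lemma \ref{lem: coin}(b) gives
\[
\WAP_{\pi^0}(\tilde\varphi)\le w\int\frac1q\sum_yb_y\,dQ+\frac{1-w}q\sum_y\int b_y\,dQ_y+\eta .
\]
By the Neyman--Pearson lemma, $b_y\le\Phi(t_1-z_\alpha)$ almost everywhere. The density of $q^{-1}\sum_yN(\nu_y,I)$ with respect to $N(t_0e_*,I)$ is, under the latter distribution, an average of $q$ independent terms with mean one and variance $\exp(t_1^2-t_0^2)-1$. These two distributions are therefore within $q^{-1/2}\exp(t_1^2/2)$ of each other. A second use of the Neyman--Pearson lemma gives
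\[
\frac1q\sum_yb_y\le\Phi(t_0-z_\alpha)+q^{-1/2}\exp(t_1^2/2)
\]
almost everywhere. For $q$ large and $\eta$ small, both inequalities in the theorem thus hold for $\pi^0$, with $\varepsilon/2$ in place of $\varepsilon$.

It remains to embed this problem in linear IV. Let $\nu\in\R^{q+1}$ and $\mu\in\R^d$ now denote the coordinates used by $\pi^0$. Take $g(0)$ to have variance $I_k$ and to be independent of $\widehat\Pi$, take $\Theta_0$ to contain the unit ball, and let $\sigma>0$.

In class (i), let $k=\max\{d,q+1\}$, and pad $\nu$ and $\mu$ with zeros to length $k$. Let the two columns of $\widehat\Pi$ be independent, with variances $I_k$ and $\sigma^2I_k$. The joint variance is then $\mathrm{diag}(1,1,\sigma^2)\otimes I_k$. Set $\theta^*=(0,1)'$, and let $\Pi$ have columns $\mu$ and $\nu$. Then $\xi$ has mean $\nu$, and the standardized $\widehat\Pi$ has mean $(\mu,\nu/\sigma)$.

In class (ii), let $k=d+q+1$, and let $\widehat\Pi$ have variance $\mathrm{diag}(\sigma^{-2}I_d,\sigma^2I_{q+1})$. Set $\theta^*=1$, and let $\Pi$ stack $\mu/\sigma$ and $\nu$. Then $\xi$ has mean $(\mu/\sigma,\nu)$, and the standardized $\widehat\Pi$ has mean $(\mu,\nu/\sigma)$.

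In both cases, drawing $(\nu,\mu)$ from $\pi^0$ defines weights $\pi$ on the alternative. Take $h$ to be the standardized $\widehat\Pi$. The family of null distributions of $(\xi,h)$ does not depend on $\sigma$, so neither do the classes of valid and similar tests. The distributions $N(v,I)$ and $N(v',I)$ are within $\min\{1,\|v-v'\|\}$ of each other. By dominated convergence, the distribution of $(\xi,h)$ under $\pi$ therefore converges to its distribution under $\pi^0$ as $\sigma\to\infty$. For $\sigma$ large the two are within $\varepsilon/2$, which completes the proof. $\Box$

\paragraph{Proof of Theorem \ref{thm: exact}}
Weights on the alternative put $\mu$ in $\mathcal H_\mu$, so Theorem \ref{thm: upper}(a) gives $sV-S\le\delta_\alpha(s)$. For the converse, by continuity it suffices to approach the expression in braces in (\ref{eq: delta}) for each $a\in(\alpha,1)$ and $t>0$. Theorem \ref{thm: embedding} shows that in either class $\sup(sV-S)$ is at least
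\[
w\left[s\Phi(t_0-z_{a_0})-\Phi(t_0-z_\alpha)\right]+(1-w)\left[s\Phi(t_1-z_{a_1})-\Phi(t_1-z_\alpha)\right]
\]
for all parameters allowed there.

If $s-1\ge-\alpha$, take $(t_0,a_0)=(t,a)$, $w<\alpha/a$, and $a_1$ small enough that $wa+(1-w)a_1<\alpha$. As $t_1\to\infty$ the second bracket tends to $s-1$. Then let $w\to\alpha/a$.

If $s-1<-\alpha$, take $(t_1,a_1)=(t,a)$, $1-w<\alpha/a$, and $t_0=0$. As $a_0\to0$ the first bracket tends to $-\alpha$. Then let $1-w\to\alpha/a$. $\Box$

\paragraph{Proof of Corollary \ref{cor: summaries}}
For (a), note that $\delta_\alpha$ is nondecreasing and Lipschitz in $s$. It tends to $-\alpha$ as $s\to0$ and is positive at $s=1$, so $\rho(\alpha)$ is well defined. By Theorem \ref{thm: exact}, $S\ge sV$ holds for all models and weights if and only if $\delta_\alpha(s)\le0$.

For (b), when $s\ge1$ the bound $sV-S\le\delta_\alpha(s)$ can be rewritten as
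\[
1-S\le s(1-V)+\sup_{\alpha\le a\le1,\ t\ge0}\frac\alpha a\left[\Phi(z_\alpha-t)-s\Phi(z_a-t)\right].
\]
Fix $\bar a\in(\alpha,1)$ and $\bar t>0$. The expression in the supremum is at most $\alpha(1-\alpha)/\bar a$ when $a\ge\bar a$, and at most $\Phi(z_\alpha-\bar t)$ when $t\ge\bar t$. For $s$ large it is negative at all other points. Letting $V\to1$ with such an $s$ fixed, and then $\bar a\to1$ and $\bar t\to\infty$, gives $\limsup(1-S)\le\alpha(1-\alpha)$. For equality, apply Theorem \ref{thm: embedding} along a sequence with $t_0=0$, $w\uparrow\alpha$, $a_0\to1$, $a_1=\alpha-w$, $t_1-z_{a_1}\to\infty$, and $\varepsilon\to0$. Then $V\to1$ and $\limsup S\le\alpha^2+1-\alpha$.

For (c), write $a=x\alpha$. Values $x>z_\alpha^2$ contribute at most $z_\alpha^{-2}$ to (\ref{eq: Delta}). For $1\le x\le z_\alpha^2$ we have $z_a/z_\alpha\to1$ uniformly as $\alpha\to0$. Since $\Phi'(z)/(1-\Phi(z))=(1+o(1))z$ as $z\to\infty$,
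\[
\log x=\int_{z_a}^{z_\alpha}\frac{\Phi'(z)}{1-\Phi(z)}\,dz=(1+o(1))\,z_\alpha(z_\alpha-z_a),
\]
and in particular $z_\alpha-z_a\to0$ uniformly. The supremum over $t$ is attained at $t=(z_\alpha+z_a)/2$, and equals
\[
\frac1x\left[2\Phi\left(\frac{z_\alpha-z_a}2\right)-1\right]=(1+o(1))\frac{\log x}{x\sqrt{2\pi}\,z_\alpha}.
\]
The result follows because the maximum of $x^{-1}\log x$ is $1/e$. $\Box$

\paragraph{Proof of Corollary \ref{cor: sequences}}
Theorem 1 of Andrews and Mikusheva (2022) applies to statistics that converge in distribution under every $P_{n,f}$, with limits in a complete separable set, and to nonnegative losses that are continuous in the action. It states that for each $f^\perp$ there is a randomized rule in the limit experiment whose risk at every $(\theta^*,m)$ is at most the lower limit of the finite-sample risks. The $\varphi_n$ are binary, so they converge in distribution. Apply the theorem with the loss that equals the action when $\theta^*=\theta_0$, and one minus the action otherwise. Averaging over the randomization gives a valid test whose power at every alternative is at least the limiting power of $\varphi_n$. Now apply Theorem \ref{thm: upper}(b) with $s=1$. $\Box$

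\paragraph{Proof of Corollary \ref{cor: unbiased}}
Fix $h$. If $L_h\equiv1$, the conditional rejection probability is $\alpha$ for every $\nu$, which exceeds $R_h(\alpha/2)=\alpha/2$. Otherwise the statistic $\max\{L_h(\xi),L_h(-\xi)\}$ has a continuous distribution under $\gamma$, so the conditional size is exactly $\alpha$. The acceptance region is convex and symmetric about zero, so by Anderson's inequality the conditional rejection probability is at least $\alpha$ for every $\nu$. This proves similarity and unbiasedness.

By the union bound, the critical value of $\varphi_\pi^U$ is at most $c_{\alpha/2}(h)$. The rejection region therefore contains $\{L_h(\xi)>c_{\alpha/2}(h)\}$, and $\WAP_\pi(\varphi_\pi^U)\ge\int R_h(\alpha/2)\,dM(h)$. Inequality (\ref{eq: key}), with $s=1$ and with $\alpha/2$ in place of $\alpha$, reads
\[
R_h(a)-R_h(\alpha/2)\le\frac{2\Delta(\alpha/2)}{\alpha}\,a .
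\]
Set $a=a_\varphi(h)$, integrate with respect to $M$, and use $\int a_\varphi\,dM\le\alpha$. $\Box$

\end{document}
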